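# DUALITY GAPS IN SUBANALYTIC NONCONCAVE PROGRAMS UNDER POWER TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Lagrangian dual of a feasible program whose objective and constraints have been transformed by $y\mapsto 1-y^{-q}$. The data are positive and have a compact subanalytic image, as do positive polynomials on a compact semialgebraic set. No constraint qualification, uniqueness or second order condition is imposed.

We prove that, as $q\to\infty$, the duality gap is eventually zero, or equals $e^{-\kappa q+o(q)}$, or is asymptotic to a constant times a finite product of nonnegative rational powers of $1/q$, $(\log q)/q$, $(\log\log q)/q,\dots$. Every $\kappa>0$ and every nonconstant product of this form occurs for some polynomial program. If the optimum value function is continuous at the right-hand side, a quadratic support condition decides among the three cases.

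AMS Subject Classification: 90C26, 90C46, 32B20

Key Words: Duality Gap, Power Transformation, Subanalytic Set, Iterated Logarithm

## SIGNIFICANCE AND EXPLANATION

A power transformation improves the dual bound of a nonconcave program, and under restrictive conditions it makes the bound exact. For polynomial and analytic programs with positive data on compact domains, this paper lists the possible rates of improvement without those conditions. In particular, an error that falls faster than every power of the exponent falls exponentially, and an error that falls faster than every exponential is eventually zero.

## 1. Introduction

The subject of this paper is the program

$$\text{(P)}\qquad \text{maximize }\{f(x)\text{ subject to } g(x)\ge b,\ x\in X\},$$

where $f$, $g_1,\dots,g_m$ and $b_1,\dots,b_m$ are positive. Its optimum value is denoted by $w(b)$. For $q>0$ let $T_q(y):=1-y^{-q}$. Applying $T_q$ to the data does not change the solutions of (P), but it changes the Lagrangian dual, whose value becomes

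$$D(q):=\inf_{u\ge0}\ \max_{x\in X}\Big\{T_q(f(x))+\sum_1^m u_i\big(T_q(g_i(x))-T_q(b_i)\big)\Big\}.$$

We measure the duality gap in the original units, by the number $\delta(q)\ge0$ for which

$$D(q)=T_q\big(w(b)\,e^{\delta(q)}\big).$$

Fujiwara [8, Theorem 7.4], who took the transformation from Scarf [14], proved that $\delta(q)=0$ and the infimum is attained for large $q$. In his theorem $X$ is the set of efficient points of a $C^2$ program, and there are five assumptions, (A1)–(A4) and (AX). They require, among other things, a unique nondegenerate solution which stays optimal when the inactive constraints are deleted.

For the data $1/f$, $1/g_i$ the same construction is the $p$-th power Lagrangian of Li [10]. Its saddle points were studied further by Li and Sun [11] and by Wu and Luo [16]. Dolgopolik [5] reduced the existence of global saddle points of many Lagrangians to local conditions. He also pointed out that, for the exponential and $p$-th power Lagrangians, a restriction such as the one on inactive constraints cannot be avoided. Thus many regular programs have a positive gap for every $q$.

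For related schemes there are asymptotic results, such as those of Sun and Li [15] for bounded integer programs and of Cominetti and San Martín [3] for the exponential penalty in linear programming. We know of no published result which gives the order of $\delta(q)$ for nonlinear programs without regularity assumptions.

We will determine this order for every feasible program with a compact subanalytic image in the positive orthant. Our main result (Theorem 6.1) is that, for large $q$, exactly one of the following holds:

$$\delta(q)=0,\qquad \delta(q)=e^{-\kappa q+o(q)},\qquad \delta(q)\sim C\Big(\frac1q\Big)^{s_0}\Big(\frac{\log q}{q}\Big)^{s_1}\Big(\frac{\log\log q}{q}\Big)^{s_2}\cdots .$$

Here $\kappa,C>0$, the product is finite, and the $s_j$ are nonnegative rationals, not all zero. The list cannot be shortened, because polynomial programs realize every $\kappa$ and every such sequence of exponents (Theorem 9.1). For $C^\infty$ data the result is false (Example 9.2).

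The conclusion of Fujiwara's theorem belongs to the first case. When $w$ is continuous at $b$, we characterize each of the three cases by a condition that does not involve $q$ (Theorem 7.2). For $C^2$ programs with a unique nondegenerate solution we bound the exponential rate, and under one further condition we compute it (Theorem 8.1).

The proof uses the classical description of the dual by convex combinations, resolution of singularities [2], and o-minimality [6], [7]. Polyhedral descriptions of logarithmic images of real sets are known from Alessandrini [1]. The use of o-minimality to obtain limits along a parameter appears, for central paths, in [9]. The new step is to reduce $\delta$ to a finite min-max problem and to solve that problem up to a bounded error (Sections 3–5).

## 2. Definitions and Notation

Let $I:=\{1,\dots,m\}$ and $I_0:=I\cup\{0\}$. Write $b_0:=w(b)$, $s^\pm:=\max\{\pm s,0\}$ and

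$$Y:=\{(f(x),g(x))\mid x\in X\}.$$

We use two assumptions, of which the first is in force throughout.

**(B1):** $Y$ is a compact subset of $R^{m+1}_{++}$, and (P) is feasible.

**(B2):** $Y$ is subanalytic.

Subanalytic sets are treated in [2]. Assumption (B2) holds if $X$ is a compact semianalytic set and $f,g$ are real analytic near $X$. This includes polynomial programs on compact semialgebraic sets, with or without integer variables.

Let $Z$ be the image of $Y$ in the coordinates $z_i:=\log(y_i/b_i)$, $i\in I_0$. Put

$$\varphi_q(s):=\frac{1-e^{-qs}}q=\int_0^se^{-qr}dr,\qquad \Lambda_q(z,v):=\varphi_q(z_0)+\sum_1^mv_i\varphi_q(z_i).$$

The function $\varphi_q(s)$ is increasing in $s$, nonincreasing in $q$, and at most $\min\{s,1/q\}$. Since $T_q(y_i)-T_q(b_i)=qb_i^{-q}\varphi_q(z_i)$, a rescaling of the multipliers gives

$$\varphi_q(\delta(q))=\inf_{v\ge0}\max_{z\in Z}\Lambda_q(z,v).\tag{2.1}$$

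**Definition (admissible mixture)**

A *mixture* is a finitely supported probability measure on $Z$, and $E$ denotes its expectation. For a number $h$ let $\zeta:=(z_0-h,z_1,\dots,z_m)$. The mixture is *$(q,h)$-admissible* if $E\varphi_q(\zeta_i)\ge0$ for all $i\in I_0$.

**Lemma 2.2**

*The gap $\delta(q)$ is the largest $h$ for which there is a $(q,h)$-admissible mixture, and a mixture of $m+1$ points suffices. Moreover $\delta(q)$ decreases to $0$ as $q\to\infty$.*

*proof* Let $H$ be the convex hull of the compact set $\{(\varphi_q(z_i))_{i\in I_0}\mid z\in Z\}$. By the minimax theorem with one compact set [12, Corollary 37.3.2], the right side of (2.1) equals

$$\max\{c_0\mid c\in H,\ c_i\ge0\text{ for } i\in I\}.$$

A maximizer lies on the boundary of $H$. By Carathéodory's theorem in a supporting hyperplane, it is a combination of $m+1$ points. The inequality $E\varphi_q(z_0)\ge\varphi_q(h)$ is equivalent to $E\varphi_q(z_0-h)\ge0$. This proves the first assertion, and monotonicity follows from that of $\varphi_q$.

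An optimal mixture has a point of weight at least $1/(m+1)$. Since $Ee^{-q\zeta_i}\le1$, this point satisfies $\zeta_i\ge-q^{-1}\log(m+1)$ for all $i$. A cluster point $z$ of such points is feasible and has $z_0\ge\lim\delta(q)$. Feasibility gives $z_0\le0$. QED

Finally, we write

$$\ell_0:=1,\qquad \ell_1:=\log q,\qquad \ell_{j+1}:=\log\ell_j\quad(j\ge1).$$

The notation $F\asymp G$ means that $F/G$ lies between two positive constants for large $q$.

## 3. Rational Comparison Functions

In Sections 3–6 we assume (B2). If $Z$ is replaced by $Z/L$, then $\delta(q)$ is replaced by $\delta(q/L)/L$. This does not affect the form of the rates, so we may assume $Z\subset[-\frac12,\frac12]^{m+1}$. In particular $\delta(q)\le\frac12$.

Our first aim is to replace $\varphi_q$ by piecewise rational functions, in which the exponential enters only through parameters.

**Lemma 3.1**

*For $q>0$ we have*

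$$\frac{s}{1+qs}\le\varphi_q(s)\le\frac{s}{1+qs/2}\qquad(s\ge0),$$

$$s-\frac q2s^2e^{q|s|}\le\varphi_q(s)\le s-\frac q2s^2e^{q|s|/3}\qquad(s\le0).$$

*proof* Let $x=q|s|$. The first line is the elementary inequality $\frac{2-x}{2+x}\le e^{-x}\le\frac1{1+x}$. For the second line use

$$e^x-1-x=\frac{x^2}2\int_0^12(1-r)e^{rx}dr.$$

The integral is at most $e^x$, and by Jensen's inequality it is at least $e^{x/3}$. QED

For $\varepsilon,\omega\in(0,1]$ define

$$\psi_{\varepsilon,\omega}(s):=\frac{s}{1+s/\varepsilon}\quad(s\ge0),\qquad \psi_{\varepsilon,\omega}(s):=s-\frac{s^2}{\varepsilon\omega}\quad(s<0).$$

Let $\nu=(l,i)$ range over $I_0\times I_0$, and put $N:=(m+1)^2$.

**Definition (comparison set)**

The set $A$ consists of all $(h,\varepsilon,t,\omega)\in(0,1]\times(0,1]\times(0,1]^N\times(0,1]^N$ for which there is a mixture with points $z^0,\dots,z^m$ and weights $p_0,\dots,p_m$ such that

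$$\zeta^l_i\ge-t_{li}\quad(l,i\in I_0),\qquad \sum_{l}p_l\,\psi_{\varepsilon,\omega_{li}}(\zeta^l_i)\ge0\quad(i\in I_0).$$

Apart from $z^l\in Z$, all these conditions are semialgebraic, and all variables are bounded. Hence $A$ is a subanalytic subset of $R^{2N+2}$.

**Proposition 3.2**

*(a) Let $q\ge2$ and $0<h\le\frac12$, and let a mixture of $m+1$ points be $(q,h)$-admissible. Put $t_{li}:=\max\{1/q,(\zeta_i^l)^-\}$. Then $(h,2/q,t,\omega)\in A$ for some $\omega$ with $\omega_\nu\le e^{(1-qt_\nu)/3}$ for all $\nu$.*

*(b) Suppose that $(h,\varepsilon,t,\omega)\in A$, that $q\varepsilon\le1$, and that $q\varepsilon\omega_\nu e^{qt_\nu}\le1$ for all $\nu$. Then $\delta(q)\ge h$.*

*proof* (a) Take $\omega_{li}:=e^{-q(\zeta_i^l)^-/3}$. The upper bounds of Lemma 3.1 give $\varphi_q(\zeta_i^l)\le\psi_{2/q,\omega_{li}}(\zeta^l_i)$.

(b) The lower bounds of Lemma 3.1 give $\varphi_q(s)\ge\psi_{\varepsilon,\omega_\nu}(s)$ for $s\ge-t_\nu$. So the mixture in the definition of $A$ is $(q,h)$-admissible. QED

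## 4. Polyhedral Comparison Theorem

In this section we pass to logarithms, and $A$ becomes polyhedral up to a bounded error. We use two results of Bierstone and Milman [2, Theorem 0.1 and Corollary 4.9].

- Every compact subanalytic subset of $R^n$ is the image of a compact real analytic manifold under an analytic map.
- Let an analytic function on a real analytic manifold vanish identically on no component. After composition with a suitable proper surjective analytic map from another such manifold, it is locally a monomial in suitable coordinates times a nonvanishing analytic function.

The next lemma is a standard consequence (compare [1]). Logarithms are taken coordinatewise, and distances are in the maximum norm.

**Lemma 4.1**

*Let $A\subset(0,1]^n$ be subanalytic in $R^n$. There are a constant $C_0\ge0$ and finitely many convex cones, each generated by finitely many nonnegative integer vectors, with the following property. Each point of $-\log A$ is within $C_0$ of one of the cones, and each point of each cone is within $C_0$ of a point of $-\log A$.*

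*proof* Write the closure of $A$ as $\pi(M)$, with $M$ compact and $\pi$ analytic. Discard the components of $M$ on which some $\pi_j$ vanishes identically, since they give no point of $(0,1]^n$.

Apply the second result to $\pi_1\cdots\pi_n$. The ring of convergent power series has unique factorization, so each $\pi_j$ becomes locally a monomial times a nonvanishing function. Cover the new manifold, which is compact, by finitely many coordinate cubes $\{|s_l|\le r\}$, $r<1$, on which this representation holds.

At the points of such a cube where all $\pi_j$ are positive, we have

$$-\log\pi=\sum_l(-\log|s_l|)\,\gamma^l+O(1).$$

Here the $\gamma^l$ are the exponent vectors, and terms with $\gamma^l=0$ are omitted. The coefficients range independently over $[-\log r,\infty)$. So this part of the image is within a bounded distance of the cone generated by the $\gamma^l$, and conversely. Finally, $-\log A$ is dense in the union of these parts. QED

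Apply the lemma to the comparison set, with coordinates

$$(\theta,\lambda,\alpha,\beta):=-\log(h,\varepsilon,t,\omega).$$

Let $P$ be one of the cones. Call one of the coordinates $\lambda,\alpha_\nu,\beta_\nu$ *null* if it vanishes on all of $P$. For $x=(\lambda,\alpha,\beta)\ge0$ define

$$G_P(x):=\min\{\theta\mid(\theta,x')\in P\text{ for some }x'\ge x\},\qquad\min\emptyset:=+\infty.$$

**Lemma 4.2**

*If $x$ has a positive null coordinate, then $G_P(x)=+\infty$. On the set of all other $x\ge0$, the function $G_P$ is the maximum of finitely many linear forms with nonnegative rational coefficients.*

*proof* The first assertion is clear. For the second, delete the null coordinates and let $(\theta^l,x^l)$ be the generators of $P$. By linear programming duality,

$$G_P(x)=\max\{a^Tx\mid a\ge0,\ a^Tx^l\le\theta^l\text{ for all }l\}.$$

The feasible set contains $0$. It is bounded, because each remaining coordinate is positive in some $x^l$. So it is a polytope with rational vertices. QED

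For $q>1$ and $\lambda=\log q$, put

$$V_P(q):=\min_{\xi\in[0,\lambda]^N}G_P\big(\lambda,\ (\lambda-\xi_\nu)_\nu,\ (e^{\xi_\nu}-1)_\nu\big),\qquad V(q):=\min_PV_P(q).$$

By Lemma 4.2 the minimum over $\xi$ is attained when it is finite. If there are no cones, $V=+\infty$.

**Theorem 4.3 (Polyhedral Comparison)**

*Let $K:=3e^{2C_0+1}$. With the convention $-\log0=+\infty$, we have for $q>K$*

$$V(q/K)-C_0\le-\log\delta(q)\le V(Kq)+C_0.$$

*proof* We treat the two inequalities separately.

(1) Suppose $\delta(q)>0$. Take the point of $A$ given by Proposition 3.2(a) with $h=\delta(q)$. Let $(\theta',\lambda',\alpha',\beta')\in P$ be within $C_0$ of its negative logarithm. Put

$$\lambda:=\log(q/K),\qquad \xi_\nu:=(\lambda-\alpha'_\nu)^+\in[0,\lambda].$$

Then $\lambda'\ge\log(q/2)-C_0\ge\lambda$ and $\alpha'_\nu\ge\lambda-\xi_\nu$.

We also have $\beta'_\nu\ge e^{\xi_\nu}-1$. This is clear if $\xi_\nu=0$. If $\xi_\nu>0$, we use $\beta'_\nu\ge(qt_\nu-1)/3-C_0$ to obtain

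$$e^{\xi_\nu}=\frac qKe^{-\alpha_\nu'}\le\frac{e^{C_0}}Kqt_\nu\le\frac{e^{C_0}}K(3\beta'_\nu+3C_0+1)\le1+\beta'_\nu.$$

Hence $V(q/K)\le\theta'\le-\log\delta(q)+C_0$.

(2) Suppose $V(Kq)<\infty$. Choose a cone, a vector $\xi$ and a point of the cone which attain this value. The corresponding point $(h,\varepsilon,t,\omega)\in A$ satisfies

$$h\ge e^{-V(Kq)-C_0},\qquad \varepsilon\le\frac{e^{C_0}}{Kq},\qquad t_\nu\le\frac{e^{C_0}e^{\xi_\nu}}{Kq},\qquad \omega_\nu\le\exp(C_0+1-e^{\xi_\nu}).$$

Therefore $q\varepsilon\le1$ and $qt_\nu\le e^{\xi_\nu}$, and so $q\varepsilon\omega_\nu e^{qt_\nu}\le e^{2C_0+1}/K\le1$. Proposition 3.2(b) gives $\delta(q)\ge h$. QED

## 5. Iterated Logarithms

We now evaluate $V_P$. By Lemma 4.2, wherever it is finite, the function to be minimized is the maximum of finitely many *rows*

$$F_\rho(\xi)=c_\rho\lambda+\sum_\nu a_{\rho\nu}(\lambda-\xi_\nu)+\sum_\nu d_{\rho\nu}(e^{\xi_\nu}-1)\tag{5.1}$$

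with nonnegative rational coefficients. Recall that $\lambda=\ell_1$.

**Lemma 5.2**

*Consider finitely many rows (5.1) in at most $N$ variables. Suppose that for each $\nu$ some $d_{\rho\nu}$ is positive. Then there are $k\le N$ and nonnegative rationals $s_0,\dots,s_k$ such that*

$$\min_{0\le\xi_\nu\le\lambda}\ \max_\rho F_\rho(\xi)=\sum_0^ks_j\log(q/\ell_j)+O(1).$$

*proof* Let $R_0$ be the set of all rows and $U_0$ the set of all variables. Put $\gamma_{\rho1}:=c_\rho+\sum_\nu a_{\rho\nu}$. For $j=1,2,\dots$ define in turn

$$\gamma_j:=\max_{\rho\in R_{j-1}}\gamma_{\rho j},\qquad R_j:=\{\rho\in R_{j-1}\mid\gamma_{\rho j}=\gamma_j\},$$

$$U_j:=\{\nu\mid d_{\rho\nu}>0\text{ for some }\rho\in R_j\},\qquad E_j:=U_{j-1}\setminus U_j,\qquad\gamma_{\rho,j+1}:=-\sum_{\nu\in E_j}a_{\rho\nu}.$$

By hypothesis the formula for $U_j$ also holds for $j=0$. Let $k+1$ be the first index with $E_{k+1}=\emptyset$. Then $k\le N$, and the variables are partitioned into $E_1,\dots,E_k$ and $U_k=U_{k+1}$. Set

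$$W:=\sum_1^{k+1}\gamma_j\ell_j.$$

Fix $\rho\in R_{k+1}$, and put $s_j:=\sum_{E_j}a_{\rho\nu}$ for $1\le j\le k$ and $s_0:=c_\rho+\sum_{U_k}a_{\rho\nu}$. Then $W=\sum_0^ks_j\log(q/\ell_j)$. It remains to show that the min-max is $W+O(1)$.

(1) *Upper bound.* Let $\chi>0$ be a small constant. Take $\xi_\nu=\log(\chi\ell_j)$ on $E_j$ and $\xi_\nu=0$ on $U_k$. For large $q$ these values lie in $[0,\lambda]$, and

$$F_\rho(\xi)=\sum_1^{k+1}\gamma_{\rho j}\ell_j+\sum_\nu d_{\rho\nu}(e^{\xi_\nu}-1)+O(1).$$

If $\rho\in R_{k+1}$, the first sum is $W$ and the second is zero.

Otherwise $\rho\in R_{j-1}\setminus R_j$ for some $j\le k+1$. The first sum is then $W-(\gamma_j-\gamma_{\rho j})\ell_j+o(\ell_j)$, with $\gamma_j>\gamma_{\rho j}$. The second involves only variables in $U_{j-1}$, so it is at most $\chi\ell_j\sum_\nu d_{\rho\nu}$. If $\chi$ is small enough, every such row is at most $W$ for large $q$.

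(2) *Lower bound.* Let $\xi=\xi(q)$ be a minimizer. By (1), $F_\rho(\xi)\le W+O(1)$ for every $\rho$. We claim that for $1\le j\le k$

$$e^{\xi_\nu}=O(\ell_j)\qquad(\nu\in U_{j-1}).\tag{5.3}$$

For $j=1$ this holds because all terms of (5.1) are nonnegative and $W=O(\ell_1)$.

Suppose that it holds up to some $j<k$, and let $\rho\in R_j$. We have $\xi_\nu\le\ell_{i+1}+O(1)$ on $E_i$ for $i<j$, and $\xi_\nu=O(\ell_{j+1})$ on $U_{j-1}$. Also $\gamma_{\rho i}=\gamma_i$ for $i\le j$. Therefore

$$F_\rho(\xi)\ge\sum_1^j\gamma_i\ell_i-O(\ell_{j+1})+\sum_\nu d_{\rho\nu}(e^{\xi_\nu}-1).$$

Since $W=\sum_1^j\gamma_i\ell_i+O(\ell_{j+1})$, the last sum is $O(\ell_{j+1})$. Each $\nu\in U_j$ has $d_{\rho\nu}>0$ for some $\rho\in R_j$, so (5.3) holds for $j+1$.

By (5.3), every $\rho\in R_{k+1}$ satisfies

$$F_\rho(\xi)\ge W-O(1)-\sum_{U_k}a_{\rho\nu}\xi_\nu+\sum_{U_k}d_{\rho\nu}(e^{\xi_\nu}-1).$$

If $U_k$ is empty, we are done. Otherwise let $\bar\nu\in U_k$ be an index with the largest $\xi_\nu$. Since $U_k=U_{k+1}$, we can choose $\rho\in R_{k+1}$ with $d_{\rho\bar\nu}>0$. The last two sums then contribute at least $-C\xi_{\bar\nu}+c(e^{\xi_{\bar\nu}}-1)$, where $c,C>0$ do not depend on $q$. This expression is bounded below. QED

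**Proposition 5.4**

*Each cone $P$ is of one of the following types.*

*(i) $V_P(q)=+\infty$ for all $q>1$.*

*(ii) $V_P(q)\asymp q$.*

*(iii) $V_P(q)=\sum_0^ks_j\log(q/\ell_j)+O(1)$, with $k\le N$ and nonnegative rationals $s_j$.*

*If none of the coordinates $\lambda,\alpha_\nu$ is null, then $P$ is of type (iii).*

*proof* If $\lambda$ is null, or if $\alpha_\nu$ and $\beta_\nu$ are both null for some $\nu$, then (i) holds.

Otherwise $V_P$ is the min-max of rows (5.1), subject to $\xi_\nu=\lambda$ when $\alpha_\nu$ is null and $\xi_\nu=0$ when $\beta_\nu$ is null. Every row is $O(q)$. Suppose that $d_{\rho\nu}>0$ for some $\rho$ and some $\nu$ with $\alpha_\nu$ null. Then $V_P(q)\ge d_{\rho\nu}(q-1)$, and (ii) holds.

In the remaining case, first substitute $\xi_\nu=0$ for the variables with $\beta_\nu$ null. This adds $a_{\rho\nu}$ to $c_\rho$. Next consider the other variables for which all $d_{\rho\nu}$ vanish; they include those with $\alpha_\nu$ null. For them the value $\xi_\nu=\lambda$ is optimal, and it removes them from every row. Lemma 5.2 applies to the variables that are left, and gives (iii). QED

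## 6. Global Duality Theorem

The main theorem now follows by combining the last two sections. The only further tool is the o-minimality of the structure $R_{\rm an,exp}$ [6], in which the exponential function and all bounded subanalytic sets are definable. By the monotonicity theorem [7], a real function on a half-line which is definable in this structure has a finite or infinite limit at $+\infty$.

**Theorem 6.1 (Global Duality)**

*Under (B1) and (B2), exactly one of the following holds.*

*(I) $\delta(q)=0$ for all sufficiently large $q$.*

*(II) $q^{-1}\log\delta(q)\to-\kappa$ for some $\kappa\in(0,\infty)$.*

*(III) There are $C>0$, $k\le(m+1)^2$, and nonnegative rationals $s_0,\dots,s_k$, not all zero, such that*

$$\delta(q)\sim C\prod_0^k(\ell_j/q)^{s_j}.$$

*proof* By Lemma 2.2, $\delta$ is definable in $R_{\rm an,exp}$. We distinguish three possibilities for the cones.

If every cone is of type (i), or there is no cone, then $V=+\infty$. Theorem 4.3 gives (I).

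Suppose that there is a cone of type (ii) and none of type (iii). Then $V(q)\asymp q$, and so $-\log\delta(q)\asymp q$. The definable function $q^{-1}\log\delta(q)$ has a limit, and (II) follows.

Suppose that there is a cone of type (iii). The sums belonging to such cones are finitely many linear combinations of $\ell_1,\ell_2,\dots$. One of them, say $W$, is the smallest for all large $q$. Thus $V=W+O(1)$. Since $W(K^{\pm1}q)=W(q)+O(1)$, Theorem 4.3 gives $\delta\asymp e^{-W}$. The definable function $\delta e^W$ therefore has a positive finite limit $C$. The $s_j$ do not all vanish, because $\delta(q)\to0$. This is (III).

The three cases clearly exclude each other. QED

**Corollary 6.2**

*Assume (B1) and (B2). If $\liminf q^{r}\delta(q)=0$ for every $r$, then $\delta(q)=O(e^{-cq})$ for some $c>0$. If $\liminf e^{rq}\delta(q)=0$ for every $r$, then $\delta(q)=0$ for all large $q$.*

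We do not claim that the bound $(m+1)^2$ on $k$ is the best possible. Section 9 shows that no bound independent of $m$ exists.

## 7. A Criterion for the Three Cases

In this section the cases of Theorem 6.1 are recognized from the untransformed program. Assumption (B2) is used only where it is stated.

**Definition (quadratic support)**

A compact set $Y'\subset R^{m+1}_{++}$ is *quadratically supported* if there are $S\subseteq I$, numbers $u_i>0$ $(i\in S)$ and $M\ge0$ such that, with $u_0:=1$ and $S_0:=S\cup\{0\}$, every $y\in Y'$ satisfies

**(Q1):** $\sum_{S_0}u_i(y_i-b_i)\le M\sum_{S_0}(y_i-b_i)^2$;

**(Q2):** $y_{S_0}\ge b_{S_0}\Longrightarrow y_{S_0}=b_{S_0}$.

Since $Y'$ is bounded, it is enough to check (Q1) for $y_{S_0}$ near $b_{S_0}$. Condition (Q1) is modeled on Rockafellar's stability of degree two [13], and (Q2) on Fujiwara's (A2). The next lemma and part (a) of the theorem after it are of a known type (compare [5]). We include their proofs because parts (b) and (c) depend on them.

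**Lemma 7.1**

*Let $Z'$ be the image of $Y'$ in the coordinates $z$. Then $Y'$ is quadratically supported if and only if there is $v\ge0$ such that $\Lambda_q(\cdot,v)\le0$ on $Z'$ for some $q$, and hence for all larger $q$.*

*proof* Put $v_0:=1$. Suppose that $\Lambda_q(\cdot,v)\le0$ on $Z'$, and let $S:=\{i\in I\mid v_i>0\}$. Then (Q2) is immediate. By Taylor's theorem,

$$\varphi_q(z_i)\ge(y_i-b_i)/b_i-C(y_i-b_i)^2\quad\text{on }Y'.$$

This gives (Q1) with $u_i=v_ib_0/b_i$.

Conversely, let $v_i:=u_ib_i/b_0$ on $S$ and $v_i:=0$ on $I\setminus S$, and write $\hat z:=z_{S_0}$. Since $z_i\le e^{z_i}-1$, condition (Q1) gives

$$\sum v_iz_i\le M'|\hat z|^2\quad\text{on }Z'.$$

Hence $|\hat z^+|\le C(|\hat z^-|+|\hat z|^2)$. It follows that $|\hat z|\le C'|\hat z^-|$ when $|\hat z|$ is small. By (Q2) and compactness, the same bound holds on the rest of $Z'$ with a larger $C'$.

Lemma 3.1 gives $\varphi_q(s)\le s-\frac q2(s^-)^2$ for all $s$. Therefore

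$$\Lambda_q(z,v)\le\Big(M'C'^2-\frac q2\min_{S_0}v_i\Big)|\hat z^-|^2,$$

which is nonpositive for large $q$. QED

For $\tau>0$ let

$$Y_\tau:=\{y\in Y\mid y_i\ge e^{-\tau}b_i\text{ for all }i\in I\},$$

and let $Z_\tau$ be its image in $Z$. These are the nearly feasible points.

**Theorem 7.2**

*Assume (B1).*

*(a) For all large $q$ we have $\delta(q)=0$, with the infimum in $D(q)$ attained, if and only if $Y$ is quadratically supported.*

*(b) If $Y_\tau$ is quadratically supported, then $\delta(q)=O(e^{-\tau q})$.*

*(c) Assume also (B2), and that $w(b+(\epsilon,\dots,\epsilon))\to w(b)$ as $\epsilon\downarrow0$. Then:*

- *(I) holds if and only if $Y$ is quadratically supported;*
- *(II) holds if and only if some $Y_\tau$ is quadratically supported but $Y$ is not;*
- *(III) holds if and only if no $Y_\tau$ is quadratically supported.*

*proof* (a) This follows from (2.1) and Lemma 7.1.

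(b) Take $v$ from Lemma 7.1 for $Y_\tau$. Put

$$\eta:=\Big(2+\sum_1^mv_i\Big)e^{-\tau q},\qquad v_i':=v_i+\eta,$$

and let $q$ be so large that $m\eta\le1$. On $Z_\tau$ we have $\Lambda_q(z,v')\le m\eta/q$. Outside $Z_\tau$ there is $i\in I$ with $z_i<-\tau$, and so

$$q\Lambda_q(z,v')\le1+\sum_1^mv'_j-\eta e^{\tau q}\le0.$$

By (2.1), $1-e^{-q\delta(q)}\le m\eta$, which proves (b).

(c) For each $\tau>0$ let $Z'_\tau:=\{z\in Z_\tau\mid z_0\ge-\tau\}$. This set contains an optimal point. By the hypothesis on $w$, it also contains a point $\bar z$ with $\bar z_i>0$ for all $i\in I$. Since $\Lambda_q(\bar z,v)\to\infty$ as $v\ge0$ tends to infinity, the infimum in (2.1) is attained, both for $Z$ and for $Z'_\tau$. So the first assertion follows from (a).

In view of (b), it remains to show that some $Y_\tau$ is quadratically supported when (III) fails. Scale $Z$ as in Section 3, and take $\tau:=e^{-C_0}/4$ and $q:=2/\tau$.

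Suppose that the program with $Z$ replaced by $Z'_\tau$ has a positive gap for this $q$. By Lemma 2.2 there is a $(q,h)$-admissible mixture of $m+1$ points of $Z'_\tau$ with $0<h\le\tau$. Proposition 3.2(a) then gives a point of $A$ with $\varepsilon=\tau$ and $t_\nu\le2\tau$ for all $\nu$.

A cone point within $C_0$ of its negative logarithm has $\lambda>0$ and $\alpha_\nu>0$ for all $\nu$. By Proposition 5.4 this cone is of type (iii). The proof of Theorem 6.1 then yields (III), a contradiction.

Hence the gap is zero, and there is $v\ge0$ with $\Lambda_q(\cdot,v)\le0$ on $Z'_\tau$. The same inequality holds for all larger $q$. On $Z_\tau\setminus Z'_\tau$ we have

$$q\Lambda_q(z,v)\le1+\sum_1^mv_i-e^{\tau q},$$

which is negative for large $q$. Lemma 7.1 completes the proof. QED

**Remark 7.3** Theorem 7.4 of [8] is recovered as follows, in the notation of that paper. Take $Y'=\mathrm{eff}(K)$, which is compact by (A3), and let $S$ be the active set $J$. Then (A2) gives (Q2). By (A1) and (A4), the value function $w_J$ of the active constraints is $C^2$ near $b_J$, with gradient $-u_J^*$ at $b_J$. Since $y_0\le w_J(y_J)$, this gives (Q1). Lemma 7.1 now applies, and (AX) is not needed.

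## 8. Nondegenerate Programs

This section describes what remains of Fujiwara's theorem when (A2) is dropped. Assumption (B2) is not made.

Let $X\subset R^n$ be compact, and let $f,g$ be continuous and positive on $X$. Suppose that (P) has a unique solution $x^*$, which lies in the interior of $X$, and that $f,g$ are $C^2$ near $x^*$. Let $J:=\{j\mid g_j(x^*)=b_j\}$. We assume the following.

**(B3):** There are $u_j>0$ $(j\in J)$ such that $f+\sum_Ju_jg_j$ is stationary at $x^*$, with a Hessian that is negative definite on $\{d\mid\nabla g_j(x^*)^Td=0,\ j\in J\}$.

Let $(P_J)$ be the program in which only the constraints in $J$ are kept. Put

$$B:=\{x\in X\setminus\{x^*\}\mid f(x)\ge f(x^*),\ g_J(x)\ge b_J\},$$

$$\kappa:=\inf_{x\in B}\ \max_{i\notin J}\ \log\frac{b_i}{g_i(x)}.$$

Thus $\kappa$ measures how far the inactive constraints must be relaxed before $x^*$ has a competitor.

**Theorem 8.1**

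*Under these assumptions, if $B$ is empty, then $\delta(q)=0$ for large $q$ and the dual infimum is attained. Otherwise $0<\kappa<\infty$ and*

$$\limsup q^{-1}\log\delta(q)\le-\kappa.$$

*If in addition $(P_J)$ has no local solution other than $x^*$ with the value $f(x^*)$, then $q^{-1}\log\delta(q)\to-\kappa$.*

*proof* A symmetric matrix which is negative definite on the kernel of a matrix $G$ becomes negative definite when a large multiple of $G^TG$ is subtracted [4]. Hence for large $M$ the function

$$L(x):=f(x)-b_0+\sum_Ju_j(g_j(x)-b_j)-M\sum_J(g_j(x)-b_j)^2$$

is negative on $U\setminus\{x^*\}$, for some open neighborhood $U$ of $x^*$.

Shrink $U$ so that $M|g_j-b_j|\le u_j$ on $U$ for all $j\in J$. A point of $B\cap U$ would then have $L\ge0$, so $B\cap U=\emptyset$ and $B$ is compact. Every point of $B$ is infeasible, by the uniqueness of $x^*$. So if $B\ne\emptyset$, then $\kappa$ is attained and positive.

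Suppose $B\neq\emptyset$ and $0<\tau<\kappa$. No point of $B$ has its image in $Y_\tau$, so (Q2) holds on $Y_\tau$ with $S=J$. Condition (Q1) holds on the image of $U$, because $L\le0$ there. The points of $X\setminus U$ with image in $Y_\tau$ form a compact set on which $(f,g_J)\ne(b_0,b_J)$. So (Q1) holds for them too, with a larger $M$. Theorem 7.2(b) gives the upper bound. If $B$ is empty, the same argument applies to all of $Y$, and we use Theorem 7.2(a).

For the last assertion, let $\bar x\in B$ attain $\kappa$. Either $f(\bar x)>b_0$, or $\bar x$ is not a local solution of $(P_J)$. In both cases there are points $x$ with $f(x)>b_0$ and $g_J(x)\ge b_J$ for which

$$\tau:=\max_{i\notin J}\log\big(b_i/g_i(x)\big)$$

is arbitrarily close to $\kappa$. Give such a point the weight $p:=\frac12e^{-\tau q}$, and give $x^*$ the weight $1-p$.

For $i\in J$ we have $E\varphi_q(z_i)\ge0$. For $i\notin J$ and large $q$,

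$$Ee^{-qz_i}\le\tfrac12+(b_i/g_i(x^*))^q\le1.$$

By Lemma 2.2,

$$\delta(q)\ge\varphi_q(\delta(q))\ge p\,\varphi_q\big(\log(f(x)/b_0)\big)\ge c\,e^{-\tau q}/q$$

with $c>0$. Now let $\tau$ tend to $\kappa$. QED

## 9. Realization of the Rates

We conclude by showing that every rate in Theorem 6.1 occurs, and that (B2) cannot be replaced by smoothness. A *polynomial program* is one satisfying (B1) in which $X$ is compact and semialgebraic and $f,g$ are polynomials.

**Theorem 9.1**

*(a) Every $\kappa>0$ occurs in case (II) for a polynomial program with one constraint.*

*(b) Let $k\ge0$, and let $s_0,\dots,s_k$ be nonnegative rationals, not all zero. There is a polynomial program with $3(k+1)$ constraints for which $\delta(q)\sim C\prod_0^k(\ell_j/q)^{s_j}$ with $C>0$.*

*proof* (a) Let $X=\{0,1\}$ and $b=1$, and choose affine $f,g$ so that $Z=\{(0,1),(1,-\kappa)\}$. The largest weight $p$ that the second point can carry is given by

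$$pe^{\kappa q}+(1-p)e^{-q}=1.$$

Then $1-e^{-q\delta(q)}=p(1-e^{-q})$, and so $\delta(q)\sim e^{-\kappa q}/q$.

(b) Fix an integer $n\ge\max\{3,\sum s_j\}$. The variables are $r\geq 0$ and, for $0\le j\le k$,

$$x_j,t_j\in[0,\tfrac12],\qquad\sigma_j\in[0,\tfrac14].$$

Let $X$ be defined by

$$r=\prod_0^kx_j^{s_j},\qquad\sigma_jt_j=0\ \ (0\le j\le k),\qquad\sigma_0\le x_0^2,\qquad\sigma_j\le x_{j-1}^2\ \ (2\le j\le k),$$

where factors with $s_j=0$ are omitted. This set is compact, and it is semialgebraic because the $s_j$ are rational.

The objective is $f=1+r$. The constraints are $1+\Gamma\ge1$, where $\Gamma$ runs through the functions

$$t_j^n-x_j^{n+1},\qquad x_j^n-t_j^{n-1},\qquad\sigma_j-t_j\qquad(0\le j\le k).$$

All the data are at least $\frac12$ on $X$. At a feasible point the third constraint forces $t_j=0$, and the first then forces $x_j=0$. The origin is feasible, so $w(b)=1$.

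By Theorem 6.1 it suffices to prove that $\delta(q)\asymp\prod(\ell_j/q)^{s_j}$. We regard mixtures as measures on $X$.

(1) *Upper bound.* Take a $(q,\delta(q))$-admissible mixture. Since $\log(1+s)\le s$ and $\varphi_q(s)\le s$, we have $\delta(q)\le Er$ and $E\Gamma\ge E\varphi_q(\Gamma)\ge0$ for each $\Gamma$. Put

$$a_j:=(Ex_j^{n+1})^{1/(n+1)},\qquad \bar a_j:=qa_j.$$

Hölder's inequality gives $\delta(q)\le\prod a_j^{s_j}$. So we must show that $\bar a_j=O(\ell_j)$.

The first two constraints give $Et_j^n\ge a_j^{n+1}$ and $Et_j^{n-1}\le Ex_j^n\le a_j^n$. Hence

$$E[t_j^n;\ t_j\ge a_j/2]\ge a_j^{n+1}-\tfrac12a_j\cdot a_j^n=\tfrac12a_j^{n+1}.$$

Suppose $\bar a_j\ge2n$. The function $(e^{qt}-1)/t^n$ increases for $t\ge n/q$, and so

$$E(e^{qt_j}-1)\ge a_j(e^{\bar a_j/2}-1).$$

Since $\sigma_jt_j=0$, the third constraint gives

$$E(e^{qt_j}-1)\le E(1-e^{-q\sigma_j})\le\min\{1,qE\sigma_j\}.$$

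Thus either $\bar a_j<2n$, or

$$\bar a_j(e^{\bar a_j/2}-1)\le\min\{q,\ q^2E\sigma_j\}.$$

The right side is at most $\bar a_0^2$ for $j=0$, at most $q$ for $j=1$, and at most $\bar a_{j-1}^2$ for $j\ge2$. This gives $\bar a_0=O(1)$, then $\bar a_1=O(\ell_1)$, and by induction $\bar a_j=O(\ell_j)$.

(2) *Lower bound.* Let $q$ be large and fix $x_j:=\ell_j/(8q)$. Let $\bar\sigma_j$ be the largest value allowed for $\sigma_j$. Independently for each $j$, choose

$$(t_j,\sigma_j)=(4x_j,0)\ \text{ with probability }\ p_j:=2\cdot4^{-n}x_j,$$

and $(t_j,\sigma_j)=(0,\bar\sigma_j)$ otherwise.

For the first two constraint functions we find $E\Gamma=x_j^{n+1}$ and $E\Gamma=x_j^n/2$ respectively. In both cases $E|\Gamma|\le3E\Gamma$, and $q|\Gamma|=O(qx_j^2)\to0$ on the support. Hence $\varphi_q(\log(1+\Gamma))=\Gamma(1+o(1))$ uniformly, and its expectation is positive for large $q$.

For the third constraint function we need

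$$p_j\big((1-4x_j)^{-q}-1\big)\le(1-p_j)\big(1-(1+\bar\sigma_j)^{-q}\big).$$

We have $p_j\le\ell_j/(256q)$ and $(1-4x_j)^{-q}\sim e^{\ell_j/2}$. The two sides compare as follows.

- For $j=0$, the left side is at most $1/(256q)$ for large $q$, and the right side is asymptotic to $1/(64q)$.
- For $j=1$, the left side tends to $0$ and the right side tends to $1$.
- For $j\ge2$, the left side is $O(\ell_j\ell_{j-1}^{1/2}/q)$, and the right side is asymptotic to $\ell_{j-1}^2/(64q)$.

So the inequality holds for large $q$. The variable $r$ is constant under this mixture, and Lemma 2.2 gives

$$\delta(q)\ge\log\Big(1+\prod x_j^{s_j}\Big)\asymp\prod(\ell_j/q)^{s_j}.$$

QED

The programs in part (b) have no strictly feasible point. We make no claim about which exponents occur under a constraint qualification.

**Example 9.2** Let $X=[-\frac12,\frac12]$, $g(x)=e^x$ and $b=1$. Let $f(x)=\exp(e^{1/x})$ for $x<0$ and $f(x)=1$ for $x\ge0$. These data are $C^\infty$ and satisfy (B1), and $w(b)=1$.

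Take $v=qe^{-2\sqrt q}$. For $x\ge0$ we have $\Lambda_q\le e^{-2\sqrt q}$. For $x=-t<0$, the inequality $qt+1/t\ge2\sqrt q$ gives

$$\Lambda_q\le e^{-1/t}+e^{-2\sqrt q}(1-e^{qt})\le e^{-2\sqrt q}.$$

So $\varphi_q(\delta(q))\le e^{-2\sqrt q}$.

Conversely, for $q\ge4$ give the point $x=-q^{-1/2}$ the weight $p=e^{-\sqrt q}(1-e^{-q/2})$, and give the remaining weight to $x=\frac12$. Then $Ee^{-qz_1}\le1$, and so

$$\varphi_q(\delta(q))\ge p\,\varphi_q(e^{-\sqrt q})\sim e^{-2\sqrt q}.$$

Hence $\delta(q)\sim e^{-2\sqrt q}$, which is none of (I), (II) and (III).
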